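# On the Limits of Jacobian-Free Backpropagation for Optimal Control: Contraction Thresholds for the Linear-Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobian-Free Backpropagation (JFB) trains value-function feedback controllers without differentiating through the Hamiltonian maximization. Gelphman et al. (2026) proved convergence when the inner iteration is contractive and well conditioned and the gradient integrands concentrate across samples and across time. We ask what survives without the two concentration assumptions. We study the infinite-horizon linear-quadratic regulator, with all quadratic value functions as the model class and gradient ascent, with contraction factor $\gamma$, as the inner iteration.

For an orthogonal input matrix $B$, the JFB flow converges to the optimal controller from every stabilizing start if $\gamma\le4/5$. For each larger $\gamma$, there is a six-dimensional problem on which it destabilizes the closed loop in finite time. For general square $B$, the worst-case threshold has order $1/\kappa(B^\top B)$. With two or more unactuated dimensions, the threshold is zero. The exact gradient converges on all our counterexamples. Under our sufficient conditions, minibatch JFB with small steps converges linearly with high probability. On long finite horizons, with a small nonquadratic term that makes the Hamiltonian implicit, convergence persists, while failure becomes a cost increase exponential in the horizon.

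## 1. Introduction

We consider feedback controllers for problems of the form

$$
\min_u\int_0^T L(z,u)\,dt+G(z(T)),\qquad \dot z=f(z,u),\quad z(0)=x\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}
$$

Given a parameterized value function $\phi_\theta$, one obtains a controller by maximizing the generalized Hamiltonian

$$
\mathcal H(z,p,u)=-\langle p,f(z,u)\rangle-L(z,u)
$$

over $u$ at $p=\nabla\phi_\theta(z)$. When the maximizer has no closed form, Gelphman et al. (2025) compute it as the fixed point of

$$
T_\theta(u;z)=u+\eta\nabla_u\mathcal H(z,\nabla\phi_\theta(z),u). \tag{2}
$$

They train $\theta$ with JFB (Wu Fung et al., 2022), which omits the factor $(I-\partial_uT_\theta)^{-1}$ from the gradient.

Gelphman et al. (2026) prove that minibatch JFB approaches stationarity. Besides smoothness and boundedness, they assume that $T_\theta$ is a $\gamma$-contraction and that $M=\partial_\theta T_\theta$ satisfies $\gamma\,\kappa(MM^\top)<1$. They also assume that the gradient integrands stay close to their means over initial states and to their averages over time. Their experiments check contraction and the singular values of $M$, but do not directly check the two concentration assumptions.

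It is therefore natural to ask whether contraction and conditioning suffice, at least when the optimal value function is representable and exact-gradient training converges globally. The linear-quadratic regulator (LQR) is the basic problem with these two properties.

### 1.1. Our Contribution

Let $f=Az+Bu$, let the control cost be $\frac12u^\top Ru$, and let $\phi_P(z)=\frac12z^\top Pz$, where $P$ ranges over all symmetric matrices. The best contraction factor of (2) is $\gamma=(\kappa(R)-1)/(\kappa(R)+1)$. Write $\chi=\kappa(B^\top B)$. The first three results concern the infinite horizon and the worst case over the remaining problem data.

- **An exact threshold for orthogonal inputs.** If $B$ is square and $\chi=1$, JFB converges from every stabilizing start when $\gamma\le4/5$, that is, when $\kappa(R)\le9$. For every $\kappa(R)>9$ there is a six-dimensional stable system that the JFB flow, started at $P=0$, destabilizes in finite time.
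- **The right order of the conditioning assumption.** For square $B$, the condition $\gamma\chi\le1/\sqrt2$ suffices. For every large $\chi$ there is a counterexample with $\gamma\chi\le10$.
- **No positive threshold under underactuation.** If $n\ge m+2$, then for every full-rank $B$ and every $R$ that is not a multiple of the identity, some drift $A$ makes JFB fail. A truncated Neumann series also fails, unless it returns a multiple of the exact gradient.
- **Finite horizons and implicit Hamiltonians.** For long horizons and a small nonquadratic perturbation of the cost, the convergence results persist. On the counterexamples, JFB with small steps raises the cost from $O(1)$ to $e^{\Omega(T)}$.

The convergence results give a linear last-iterate rate, for small steps and with high probability. They apply in a regime where the time-average assumption of Gelphman et al. (2026) is false (Section 5).

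## 2. Related Works

Wu Fung et al. (2022) and Geng et al. (2021) give conditions under which Jacobian-free directions descend for a single fixed-point problem. Bolte et al. (2023) bound the error of one-step differentiation. Shaban et al. (2019) construct a scalar bilevel problem on which truncated backpropagation misses every stationary point. The control setting is treated by Gelphman et al. (2025; 2026), whose results are the ones we test.

The closest earlier counterexample is due to Fairbank and Alonso (2012). In our setting, JFB is a continuous-time instance of their value-gradient rule VGL(1), with weight matrix $\eta BB^\top$. The exact gradient corresponds to their distinguished weight, here $BR^{-1}B^\top$. They make VGL(1) diverge on a scalar problem by freezing the quadratic coefficients of the critic at nonoptimal values and reparameterizing the remaining weights. In our examples the model class contains the optimal value function, the parameterization is the standard one, and the failures are matched by convergence theorems.

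Exact policy gradient converges globally for LQR (Fazel et al., 2018; Bu et al., 2020; Mohammadi et al., 2019), and we use the standard cost-comparison argument from this literature. When the gain matrix is trained directly, positive definite preconditioning preserves convergence (Mohammadi et al., 2019, Remark 3). The failures below therefore come from parameterizing the value function. Liu (2026) studies boundary collisions of policy-gradient flows in connection with weak excitation. Our initial distributions have nonsingular second moments.

Our alignment inequality is related to Strang's (1962) bounds on symmetrized matrix products. Our blow-up criterion is analogous to the failure of the completely-$\mathcal S$ condition for oblique reflection (Reiman and Williams, 1988). Neither result is used in the proofs.

## 3. Background

### 3.1. Optimal Control

We take $f=Az+Bu$ and $L=\frac12z^\top Qz+\frac12u^\top Ru$, with $R\succ0$ and $B$ of full column rank. Initial states are drawn from a distribution $\rho$. We call $(A,Q,\rho)$ *admissible* if $(A,B)$ is stabilizable, $Q\succ0$, and $\rho$ has compact support with $\Sigma_0=\mathbb E[xx^\top]\succ0$.

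Set $S=BR^{-1}B^\top$, and let $P^\star$ be the stabilizing solution of

$$
A^\top P+PA-PSP+Q=0.
$$

We allow $T=\infty$. For finite $T$ we use the terminal cost $G(z)=\frac12z^\top P^\star z$. In both cases the optimal value function is $\phi_{P^\star}$.

### 3.2. Implicit Deep Learning

The parameter $P$ lies in the space $\mathbb S^n$ of symmetric matrices, with the Frobenius inner product and norm. We write $\operatorname{sym}Y=(Y+Y^\top)/2$. The operator (2) becomes

$$
T_P(u;z)=u-\eta(Ru+B^\top Pz).
$$

Its fixed point is $u=-R^{-1}B^\top Pz$, so the closed-loop matrix is $A_P=A-SP$. We call $P$ *stabilizing* if $A_P$ is Hurwitz. The adjoint of $M=\partial_PT_P$ is $M^\top y=-\eta\operatorname{sym}(Byz^\top)$.

We fix $\eta=2/(\lambda_{\min}(R)+\lambda_{\max}(R))$, which gives the contraction factor $\gamma$ above. Another choice of $\eta$ would only rescale the JFB direction.

### 3.3. Training Problem Formulation

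We minimize $F(P)=\mathbb E_{x\sim\rho}J_x(P)$, where $J_x(P)$ is the closed-loop cost from $x$. The optimal value is $F^\star$. For $T=\infty$ and nonstabilizing $P$, we have $F(P)=\infty$.

The cost-to-go is $\frac12z^\top\Lambda_P(t)z$, where $Q_P=Q+PSP$ and

$$
\Lambda_P(t)=\int_t^Te^{A_P^\top(\tau-t)}Q_Pe^{A_P(\tau-t)}\,d\tau+e^{A_P^\top(T-t)}P^\star e^{A_P(T-t)}. \tag{3}
$$

For $T=\infty$, the last term is absent and $\Lambda_P$ does not depend on $t$.

Gelphman et al. (2026, Definition 4.2) define the gradient and JFB integrands by

$$
v(t)=M^\top(I-\partial_uT_P)^{-\top}h,\qquad w(t)=M^\top h,\qquad h=\nabla_uL+B^\top p,
$$

with the same costate $p$ in both. We take $p$ to be the closed-loop costate $\Lambda_P(t)z(t)$, which is the choice that makes $\nabla J_x=\int_0^Tv\,dt$. Then $h=-B^\top(P-\Lambda_P(t))z$.

## 4. Convergence Analysis

### 4.1. Notation and Essential Assumptions

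**Definition 4.1 (Gradient and Surrogate Directions).** For an $m\times m$ matrix $\Gamma\succ0$, put $\Omega=B\Gamma B^\top$ and

$$
Y_x(P)=\int_0^T(P-\Lambda_P(t))\,z(t)z(t)^\top dt,\qquad d_x(P)=\operatorname{sym}(\Omega Y_x(P)). \tag{4}
$$

The choice $\Gamma=R^{-1}$ gives the exact gradient $\nabla J_x=\operatorname{sym}(SY_x)$. The choice $\Gamma=\eta I$ gives JFB. Keeping $k$ terms of the Neumann series gives $\Gamma=R^{-1}(I-(I-\eta R)^k)$.

We study the mean flow and its minibatch discretization,

$$
P'(s)=-\mathbb E_x\,d_x(P(s)),\qquad\qquad P_{j+1}=P_j-\alpha_jd_j. \tag{5}
$$

Here the $\alpha_j>0$ are deterministic, and $d_j$ averages $d_x(P_j)$ over a fresh independent batch of any size. Both directions are compared through the bilinear form

$$
q(Y,Z)=\langle\operatorname{sym}(SY),\operatorname{sym}(\Omega Z)\rangle .
$$

The next two assumptions involve only $(B,R,\Gamma)$.

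**Assumption 4.2 (Alignment).** We have $q(X\Sigma,X\Sigma)>0$ whenever $X\in\mathbb S^n$, $B^\top X\ne0$ and $\Sigma\succ0$.

For $T=\infty$, the matrix $\mathbb E_xY_x$ has the form $X\Sigma$. Assumption 4.2 therefore makes the mean update a descent direction.

**Assumption 4.3 (Opposed Modes).** There are real rank-two projectors $\Pi_1,\dots,\Pi_K$, not necessarily orthogonal, with $\Pi_k\Pi_l=0$ for $k\neq l$, and weights $\omega_k>0$, such that $Z=\sum_k\omega_k\Pi_k$ satisfies

$$
q(Z,\Pi_k)<0\qquad\text{for every }k.
$$

We will make the $\Pi_k$ the spectral projectors of lightly damped oscillations. Each oscillation pushes $P$ in the direction $\operatorname{sym}(\Omega\Pi_k)$. Assumption 4.3 says that every such push decreases one fixed weighted sum of the damping rates.

### 4.2. Alignment and Opposition Lemmas

**Lemma 4.4.** *Assumption 4.2 holds in each of the following cases.*

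1. *$\Gamma$ is a multiple of $R^{-1}$.*
2. *$\Gamma=\eta I$, $B$ is square, $\chi=1$ and $\kappa(R)\le9$.*
3. *$\Gamma=\eta I$, $B$ is square and $\gamma\le\sqrt2\,\chi/(1+\chi^2)$.*

**Lemma 4.5.** *Assumption 4.3 holds in each of the following cases.*

1. *$\Gamma=\eta I$, $B=I_6$ and $R^{-1}=\operatorname{diag}(\kappa,1,1)\otimes I_2$, with $\kappa>9$.*
2. *$\Gamma=\eta I$, $B=\operatorname{diag}(1,1,\chi^{-1/2})\otimes I_2$ and $R^{-1}=\operatorname{diag}(\kappa,1,1)\otimes I_2$, with $\sqrt\kappa=1+10/\chi$ and $\chi$ sufficiently large.*
3. *$n\ge m+2$ and $\Gamma$ is not a multiple of $R^{-1}$.*

The constant $9$ arises because $X\Sigma$ has real eigenvalues, so its skew part is no larger than its symmetric part. Under underactuation, the update depends only on $B^\top Y_x$, whose actuated block can be almost skew-symmetric. Proofs of the lemmas and theorems are in the Appendix.

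### 4.3. Convergence and Blow-Up of SGD Using JFB

**Theorem 4.6 (Convergence).** *Let $T=\infty$ and let Assumption 4.2 hold. Fix admissible $(A,Q,\rho)$ and a stabilizing $P_0$. The flow (5) remains stabilizing, and $F-F^\star$ decays exponentially along it.*

*For every $\delta\in(0,1)$ there are $\bar\alpha,c>0$ with the following property. If all $\alpha_j\le\bar\alpha$, then with probability at least $1-\delta$,*

$$
F(P_j)-F^\star\le\frac{F(P_0)-F^\star}{\delta}\exp\Big(-c\sum_{i<j}\alpha_i\Big)\qquad\text{for all }j.
$$

**Theorem 4.7 (Blow-Up).** *Let $T=\infty$ and let Assumption 4.3 hold. There are admissible data, with $A$ Hurwitz, $Q=I$ and $\rho$ uniform on a ball, a neighborhood $\mathcal U$ of $0$ consisting of stabilizing parameters, and constants $r_0,c>0$, such that the following hold for every $P_0\in\mathcal U$.*

1. *The flow (5) reaches the boundary of the stabilizing set in finite time, and $F\to\infty$.*
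2. *Suppose that $\sum_j\alpha_j=\infty$. For every realization of the batches,*
$$
\sup_jF(P_j)\ge c\,\big(\sup\nolimits_j\alpha_j\big)^{-1/2}.
$$
*If the steps are clipped to length $r_0$, then some iterate is not stabilizing.*

Thus smaller learning rates make the lower bound on the peak cost larger. On the same problem, the exact gradient converges by Lemma 4.4(1) and Theorem 4.6.

Call $(B,R)$ *safe* if, for $T=\infty$, all admissible data and every stabilizing start, the JFB flow remains stabilizing and $F\to F^\star$.

**Corollary 4.8 (Thresholds).**

1. *Every pair with $B$ square, $\chi=1$ and $\gamma\le4/5$ is safe. For each $\gamma\in(4/5,1)$, some pair with $B=I_6$ is not.*
2. *Every pair with $B$ square and $\gamma\chi\le1/\sqrt2$ is safe. For each sufficiently large $\chi$, some pair with $n=m=6$ and $\gamma\chi\le10$ is not.*
3. *If $n\ge m+2$, a pair is safe if and only if $\gamma=0$. With $k$ Neumann terms in place of JFB, it is safe if and only if $(I-\eta R)^k$ is a multiple of the identity.*

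*Proof.* Combine the two lemmas with the two theorems. For part 2, use $\sqrt2\chi/(1+\chi^2)\ge1/(\sqrt2\chi)$ and $\gamma\le\sqrt{\kappa(R)}-1$. ∎

### 4.4. Finite Horizons and Implicit Hamiltonians

We now pass to finite horizons and implicit Hamiltonians, as in Gelphman et al. (2026). For $\nu\ge0$, replace the running cost by $\ell_\nu(z)+\psi_\nu(u)$, where

$$
\psi_\nu(u)=\tfrac12u^\top Ru+\nu\sum_i\log\cosh u_i,\qquad \ell_\nu(z)=\psi_\nu^*(-B^\top P^\star z)-z^\top P^\star Az,
$$

and $\psi_\nu^*$ is the convex conjugate. The Riccati equation gives $\ell_0=\frac12z^\top Qz$, and $\nabla^2\ell_\nu=Q+O(\nu)$ uniformly. The problem is thus strongly convex for small $\nu$.

The Hamiltonian maximizer now solves the transcendental system $Ru+\nu\tanh u=-B^\top Pz$. The operator (2) contracts with factor at most $\gamma+\eta\nu$. By the choice of $\ell_\nu$, the function $\phi_{P^\star}$ solves the Hamilton–Jacobi–Bellman equation, so it is still the exact value function. Write $F_{T,\nu}$ for the objective.

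**Theorem 4.9.** *Consider minibatch JFB on this problem, and take $\Gamma=\eta I$ in the assumptions.*

1. *Let Assumption 4.2 hold. Fix admissible data, a stabilizing $P_0$ and $\delta\in(0,1)$. There are $T_0,\bar\alpha,c,C>0$ such that for every finite $T\ge T_0$, every $\nu\le\nu_0(T)$ and all steps $\alpha_j\le\bar\alpha$, with probability at least $1-\delta$,*
$$
\|B^\top(P_j-P^\star)\|^2\le C\exp\Big(-c\sum_{i<j}\alpha_i\Big)\qquad\text{for all }j.
$$
2. *Let Assumption 4.3 hold, and take the data of Theorem 4.7. There are $T_0,c,C>0$ such that the following holds for every finite $T\ge T_0$, every $\nu\le\nu_0(T)$ and every $P_0\in\mathcal U$. If $\alpha_j\le\bar\alpha(T)$ and $\sum_j\alpha_j=\infty$, then for every realization of the batches,*
$$
F_{T,\nu}(P_0)\le C\qquad\text{and}\qquad\sup_jF_{T,\nu}(P_j)\ge c\,e^{cT}.
$$

*Here $\nu_0(T)$ and $\bar\alpha(T)$ are positive.*

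## 5. Comparison with the Earlier Assumptions

**Rank and conditioning of $M$.** We have

$$
\|M^\top y\|^2=\tfrac12\eta^2\big(|By|^2|z|^2+(z^\top By)^2\big).
$$

Hence, for $z\neq0$, $M$ has full row rank and $\chi/2\le\kappa(MM^\top)\le2\chi$.

For square $B$, Corollary 4.8 shows that $\gamma\kappa(MM^\top)\le1/(2\sqrt2)$ suffices on its own. It also gives failures with $\gamma\kappa(MM^\top)\le20$ and $\gamma$ arbitrarily small. As a stand-alone criterion for square $B$, the conditioning bound of Gelphman et al. (2026, Assumption 4.4) therefore has the right exponent. For $n\ge m+2$ and $B^\top B=I$, failure occurs with $\kappa(MM^\top)\le2$ and arbitrarily small $\gamma$.

**Descent.** Suppose that $B^\top B=I$ and $\gamma<1/\sqrt2$. Write $R^{-1}=s(I+\gamma E)$ with $s>0$ and $\|E\|_2\le1$. Then

$$
\|v/s-w/\eta\|\le\gamma|h||z|,\qquad \|w/\eta\|\ge|h||z|/\sqrt2 .
$$

So whenever they are nonzero, $v(t)$ and $w(t)$ make an angle of at most $\arcsin(\sqrt2\gamma)$. In the underactuated examples, alignment is lost only when the integrands are integrated over time. Sampling noise plays no role, since Theorem 4.7(2) also covers batches that repeat one initial state.

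**Time averages.** Assumption 4.6 of Gelphman et al. (2026) implies, for every $t$,

$$
\|\mathbb E_xv(t)-\nabla F/T\|\le\sqrt{\lambda_-}\,\|\mathbb E_xMv(t)\|,
$$

where $\lambda_-$ is a lower bound on the eigenvalues of $(MM^\top)^{-1}$. The right side is at most $\mathbb E_x\|v(t)\|$, so

$$
\|\nabla F\|/T\le2\,\mathbb E_x\|v(T)\|.
$$

At a stabilizing, nonoptimal $P$, the norm $\|\nabla F\|$ has a positive limit as $T\to\infty$, while $v(T)$ decays exponentially. That assumption therefore fails for every admissible LQR problem on all sufficiently long horizons. The convergence in Theorem 4.9(1) does not follow from the earlier theorem.

## 6. Discussion

For a fully actuated system, the product structure of $X\Sigma$ replaces both concentration assumptions. Two unactuated dimensions remove this protection. The quadrotor ($n=12$, $m=4$) and bicycle ($n=4$, $m=2$) models of Gelphman et al. (2026) both satisfy $n\ge m+2$. Our drift matrices are constructed, so we do not claim that JFB fails on those models. The examples show that contraction, pointwise conditioning and representability cannot by themselves guarantee convergence.

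**Limitations.** The model class is quadratic and time-invariant. For finite $T$, we prove an exponentially large excursion of the cost, and not permanent nonconvergence. The same qualification applies to unclipped SGD at $T=\infty$, where an exceptionally long step could leave the region we analyze. The constant in Corollary 4.8(2), the fully actuated thresholds for $n<6$, and the case $n=m+1$ remain open. Implementations that also truncate $\partial u/\partial z$ inside the adjoint equation define a different update, which we do not cover.

## 7. Conclusion

On the infinite-horizon LQR with quadratic value functions, the worst-case contraction threshold for JFB is exactly $4/5$ for orthogonal inputs. It has order $1/\kappa(B^\top B)$ for square inputs, and it is zero when at least two dimensions are unactuated. Beyond these thresholds, there are problems on which JFB destabilizes a stable system although exact-gradient training converges.

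## A. Proofs of the Main Results

The letters $c,C$ denote positive constants that may change from line to line. Positive scalar factors in $\Omega$ do not affect the sign of $q$, and we drop them in A.1 and A.2.

### A.1. Proof of Lemma 4.4

Let $Y=X\Sigma$ with $B^\top X\ne0$. Then

$$
\operatorname{tr}(Y^2)=\|\Sigma^{1/2}X\Sigma^{1/2}\|^2>0. \tag{6}
$$

*Case 1.* Here $q(Y,Y)=\|\operatorname{sym}(SY)\|^2$. This is positive because $\langle\operatorname{sym}(SY),X\rangle=\operatorname{tr}(XSX\Sigma)>0$.

*Case 2.* We may take $\Omega=I$ and, after an orthogonal change of basis, $S=\operatorname{diag}(s_i)$ with $s\le s_i\le9s$. Then

$$
q(Y,Y)=\sum_is_iY_{ii}^2+\tfrac12\sum_{i<j}(s_iY_{ij}+s_jY_{ji})(Y_{ij}+Y_{ji}). \tag{7}
$$

Subtracting $s\operatorname{tr}(Y^2)$ leaves

$$
\sum_i(s_i-s)Y_{ii}^2+\tfrac12\sum_{i<j}\Big[s_iY_{ij}^2+s_jY_{ji}^2+(s_i+s_j-4s)Y_{ij}Y_{ji}\Big].
$$

Each bracket is a nonnegative quadratic form if $|s_i+s_j-4s|\le2\sqrt{s_is_j}$. This condition is equivalent to

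$$
(\sqrt{s_i}-\sqrt{s_j})^2\le4s\le(\sqrt{s_i}+\sqrt{s_j})^2,
$$

which holds since $\sqrt{s_i},\sqrt{s_j}\in[\sqrt s,3\sqrt s]$. Hence $q(Y,Y)\ge s\operatorname{tr}(Y^2)>0$.

*Case 3.* Take $\Omega=BB^\top$ and $U=\Omega^{1/2}$. By polar decomposition, $S=sU(I+\gamma E)U$ with $s>0$ and $\|E\|_2\le1$. Put $\hat Y=UYU^{-1}$ and $H=\operatorname{sym}\hat Y$. Then

$$
q(Y,Y)=s\langle(I+\gamma E)\hat Y,\Omega H\Omega\rangle\ge s\big(\langle H,\Omega H\Omega\rangle-\gamma\|\hat Y\|\,\|\Omega H\Omega\|\big).
$$

By (6), $\|\hat Y\|^2=2\|H\|^2-\operatorname{tr}(Y^2)<2\|H\|^2$. The map $H\mapsto\Omega H\Omega$ is self-adjoint and positive definite, with condition number at most $\chi^2$. Kantorovich's inequality therefore gives

$$
\langle H,\Omega H\Omega\rangle\ge\frac{2\chi}{1+\chi^2}\|H\|\,\|\Omega H\Omega\|.
$$

Thus $q(Y,Y)>0$ when $\sqrt2\gamma\le2\chi/(1+\chi^2)$. ∎

### A.2. Proof of Lemma 4.5

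In Cases 1 and 2 we construct rank-one projectors in dimension three. Tensoring with $I_2$ makes them rank two and doubles $q$. In both cases put $b=\sqrt\kappa$.

*Case 1.* Here $\Omega=I$, $S=\operatorname{diag}(b^2,1,1)$ and $b>3$. For small $\sigma>0$, let

$$
N=\begin{pmatrix}0&-1&0\\ b&0&\sqrt b\\ 0&(b+\sigma^2)/\sqrt b&0\end{pmatrix}.
$$

Its characteristic polynomial is $\lambda^3-\sigma^2\lambda$. The spectral projectors for the eigenvalues $0$ and $\sigma$ are

$$
\Pi_1=I-\frac{N^2}{\sigma^2},\qquad\Pi_2=\frac{N^2+\sigma N}{2\sigma^2}.
$$

Write $q_{11}=q(N,N)$ and $q_{22}=q(N^2,N^2)$. At $\sigma=0$,

$$
N^2=\begin{pmatrix}-b&0&-\sqrt b\\0&0&0\\ b\sqrt b&0&b\end{pmatrix},
$$

and (7) gives

$$
q_{11}=\tfrac b2\big(4-(b-1)^2\big)<0,\qquad q_{22}=b^4+b^2-\tfrac12b^2(b-1)^2>0 .
$$

Both remain bounded away from zero for small $\sigma$. Conjugation by $\operatorname{diag}(1,-1,1)$ preserves $q$ and sends $N$ to $-N$. Hence $q$ vanishes when one argument is $N$ and the other is $I$ or $N^2$.

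Define $\xi=(q(I,N^2)+q_{11}/2)/q_{22}=O(1)$ and

$$
Z=\sigma(1+\xi\sigma^2)\Pi_1+2\sigma\Pi_2=N+\sigma I-\xi\sigma N^2+\xi\sigma^3I.
$$

Both weights are positive for small $\sigma$. We have

$$
q(Z,I)=O(\sigma),\qquad q(Z,N)=q_{11},\qquad q(Z,N^2)=-\tfrac12\sigma q_{11}+O(\sigma^3).
$$

Therefore

$$
q(Z,\Pi_1)=\frac{q_{11}}{2\sigma}+O(\sigma),\qquad q(Z,\Pi_2)=\frac{q_{11}}{4\sigma}+O(\sigma),
$$

and both are negative for small $\sigma$.

*Case 2.* Here $\Omega=\operatorname{diag}(1,1,1/\chi)$, $S=\operatorname{diag}(b^2,1,1/\chi)$ and $b=1+\sigma$, with $\sigma=10/\chi$. Let

$$
Z=\begin{pmatrix}-0.33\,\sigma^2&-1&0\\ b&0.2\,\sigma^2&-\sqrt{10/\chi}\\ 0&\sqrt{10\chi}&6\end{pmatrix}.
$$

The $(1,3)$ and $(2,3)$ entries of $\operatorname{sym}(SZ)$ vanish. If $W$ commutes with $Z$, comparing the $(1,1)$ entries of $ZW$ and $WZ$ gives $W_{21}=-bW_{12}$. For such $W$,

$$
\sigma^{-2}q(Z,W)=-0.33\,b^2W_{11}+0.2\,W_{22}+\tfrac12bW_{12}+0.06\,W_{33}. \tag{8}
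$$

Conjugation by $\operatorname{diag}(1,1,\chi^{-1/2})$ does not change these four entries of $W$. As $\chi\to\infty$, the conjugate of $Z$ tends to

$$
Z_\infty=\begin{pmatrix}0&-1&0\\1&0&-\sqrt{10}\\0&\sqrt{10}&6\end{pmatrix},
$$

whose characteristic polynomial is $\pi(\lambda)=(\lambda-1)(\lambda-2)(\lambda-3)$. Its spectral projectors $W=\operatorname{adj}(\lambda I-Z_\infty)/\pi'(\lambda)$ have the following entries.

| $\lambda$ | $W_{11}$ | $W_{22}$ | $W_{12}$ | $W_{33}$ | limit of (8) |
|---|---|---|---|---|---|
| 1 | $5/2$ | $-5/2$ | $5/2$ | $1$ | $-0.015$ |
| 2 | $-2$ | $8$ | $-4$ | $-5$ | $-0.04$ |
| 3 | $1/2$ | $-9/2$ | $3/2$ | $5$ | $-0.015$ |

For large $\chi$, the matrix $Z$ thus has three distinct positive eigenvalues $\omega_k$, and its spectral projectors satisfy $q(Z,\Pi_k)<0$.

*Case 3.* The matrix $R^{-1}\Gamma^{-1}$ is similar to a positive definite matrix and is not scalar. Choose real eigenvectors $u_1,u_2$ with eigenvalues $\lambda_1>\lambda_2>0$, and put $b=\sqrt{\lambda_1/\lambda_2}>1$. Define the $n\times2$ matrices

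$$
U=B(B^\top B)^{-1}\Gamma^{-1}[-u_1,\;bu_2],\qquad V=B[u_2,\;u_1].
$$

Since $n\ge m+2$, there is an $n\times 2$ matrix $O$ with $O^\top O=I_2$ and $B^\top O=0$. For $\sigma>0$, set

$$
\Pi=\big(U+\sigma^{-1}O(I_2-V^\top U)\big)\,(V+\sigma O)^\top .
$$

Multiplying the two factors in the opposite order gives $I_2$, so $\Pi$ is a rank-two projector. As $\sigma\to0$,

$$
B^\top\Pi\to\Gamma^{-1}(-u_1u_2^\top+bu_2u_1^\top)B^\top .
$$

With $D=B\operatorname{sym}(u_1u_2^\top)B^\top\ne0$, it follows that

$$
\operatorname{sym}(\Omega\Pi)\to(b-1)D,\qquad\operatorname{sym}(S\Pi)\to(b\lambda_2-\lambda_1)D=-b\lambda_2(b-1)D.
$$

Hence $q(\Pi,\Pi)<0$ for small $\sigma$. Take $K=1$ and $Z=\Pi$. ∎

### A.3. Proof of Theorem 4.6

*Outline of proof.* Step 1 restricts the iteration to a compact set. Step 2 proves alignment and growth bounds there. Step 3 converts these bounds into convergence.

*Step 1.* All updates lie in $\mathbb V=\{\operatorname{sym}(BW):W\in\mathbb R^{m\times n}\}$, whose orthogonal complement in $\mathbb S^n$ is $\{D:B^\top D=0\}$. On $P_0+\mathbb V$, the gain $\mathsf K=R^{-1}B^\top P$ is therefore an injective affine function of $P$. Exactly one point $P^\circ$ of this affine space has the optimal gain.

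For stabilizing $P$, let $\Sigma_P$ solve $A_P\Sigma_P+\Sigma_PA_P^\top+\Sigma_0=0$. Then

$$
2F(P)=\operatorname{tr}\big((Q+\mathsf K^\top R\mathsf K)\Sigma_P\big).
$$

Testing the Lyapunov equation on an eigenvector of $\Sigma_P$ gives $\lambda_{\min}(\Sigma_P)\ge c/(1+\|\mathsf K\|)$. Testing it on an eigenvector of $A_P^\top$ gives $\|\Sigma_P\|\ge c/|\mu|$, where $\mu<0$ is the largest real part of an eigenvalue of $A_P$. So $F\to\infty$ as $\|\mathsf K\|\to\infty$ or $\mu\to0$.

Write $e(P)=F(P)-F^\star$ and $e_0=e(P_0)$. We may assume $e_0>0$, since otherwise $P_0=P^\circ$ and all updates vanish. We have shown that

$$
\mathcal D=\{P\in P_0+\mathbb V:e(P)\le e_0/\delta\}
$$

is a compact set of stabilizing parameters.

*Step 2.* Put $X=P-\Lambda_P$. For a second stabilizing parameter $P'$ with gain $\mathsf K+\Delta$, subtracting the Lyapunov equations for $\Lambda_P$ and $\Lambda_{P'}$ gives

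$$
2\big(F(P')-F(P)\big)=\operatorname{tr}\Big(\Sigma_{P'}\big(\Delta^\top B^\top X+XB\Delta+\Delta^\top R\Delta\big)\Big).
$$

Taking $P^\circ$ as the base point, where $B^\top X=0$, shows that $e(P)\ge c\|P-P^\circ\|^2$ on $\mathcal D$. Taking $P'=P^\circ$ and completing the square shows that $e(P)\le C\|B^\top X\|^2$. Finally, $B^\top X$ is smooth and vanishes at $P^\circ$. Hence, on $\mathcal D$,

$$
c\|P-P^\circ\|^2\le e(P)\le C\|B^\top X\|^2\le C'\|P-P^\circ\|^2. \tag{9}
$$

Now $\langle\nabla F,\mathbb E_xd_x\rangle=q(X\Sigma_P,X\Sigma_P)$ is a quadratic form in $B^\top X$. By Assumption 4.2 and compactness, it is at least $c\|B^\top X\|^2$ on $\mathcal D$. Also, $d_x=\operatorname{sym}(\Omega X\int_0^\infty zz^\top dt)$, and the integral is bounded on $\mathcal D\times\operatorname{supp}\rho$. Thus, on $\mathcal D$,

$$
\langle\nabla F,\mathbb E_xd_x\rangle\ge c\|P-P^\circ\|^2,\qquad\|d_x\|\le C\|P-P^\circ\|. \tag{10}
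$$

*Step 3.* Along the flow, (9) and (10) give $e'\le-ce$, which proves the first claim.

For the iteration, choose $\bar\alpha$ so small that every step from $\mathcal D$ stays in a fixed compact neighborhood of $\mathcal D$ consisting of stabilizing parameters. The Hessian of $F$ is bounded there. After decreasing $\bar\alpha$, Taylor's theorem with (9) and (10) gives

$$
\mathbb E[e(P_{j+1})\mid P_j]\le(1-c\alpha_j)\,e(P_j)\qquad\text{for }P_j\in\mathcal D,
$$

with $c\bar\alpha<1$. Let $\tau$ be the first index with $P_\tau\notin\mathcal D$. Then

$$
e(P_{j\wedge\tau})\prod_{i<j\wedge\tau}(1-c\alpha_i)^{-1}
$$

is a nonnegative supermartingale. By Ville's maximal inequality, it never exceeds $e_0/\delta$, with probability at least $1-\delta$. On that event $\tau=\infty$, and the claimed bound follows.

This step uses only (10) and the fact that the updates lie in $\mathbb V$. ∎

### A.4. Proof of Theorem 4.7

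*Outline of proof.* Step 1 builds a system whose lightly damped modes have projectors $\Pi_k$. Step 2 shows that these modes dominate every sample update. Step 3 confines the updates to a destabilizing cone. Step 4 concludes. For later use, Steps 1–3 also cover finite $T$.

*Step 1: the system.* Normalize $\sum_k\omega_k=1$. Decompose $\mathbb R^n$ into the ranges of the $\Pi_k$ and the kernel of $\sum_k\Pi_k$. Choose a real matrix $A_0^\top$ that preserves these summands. Give it the eigenvalues $\pm\mathrm ik$ on the range of $\Pi_k$, and distinct real eigenvalues at most $-1$ on the last summand. We call the imaginary eigenvalues, and their perturbations, *critical*.

Since $q(Z,\Pi_k)\ne0$, we have $B^\top\Pi_k\ne0$. The real and imaginary parts of a critical eigenvector of $A_0^\top$ span the range of the corresponding $\Pi_k$. So $B^\top$ annihilates no critical eigenvector, and $(A_0,B)$ is stabilizable by the Hautus test.

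Set $A=A_0-\varepsilon I$ and $Q=I$. We work with $\|P\|\le r$ and $0<\varepsilon\le r$, where $r$ is small. Constants in Steps 1–3 do not depend on $r$, $\varepsilon$ or $T$. In particular $P^\star$ is bounded, because it is at most its value at $\varepsilon=0$. To see this, multiply an optimal state and control for $A_0$ by $e^{-\varepsilon t}$.

For small $r$, we have a spectral decomposition

$$
A_P^\top=\sum_a\lambda_aE_a,\qquad E_a=y_ag_a^\top,\qquad g_a^\top y_a=1.
$$

The eigenvalues are simple and uniformly separated. The eigenvectors are bounded, continuous in $P$, and chosen conjugate for conjugate eigenvalues. Moreover, $|\lambda_a+\lambda_b|\ge c$ unless $(a,b)$ is a conjugate critical pair.

The $k$-th critical pair has real part $\mu_k$ and projector $\Pi_k+O(r)$. The largest real part is $\mu=\max_k\mu_k=O(r)$. First-order perturbation theory gives

$$
\mu_k=-\varepsilon-\tfrac12\langle\operatorname{sym}(S\Pi_k),P\rangle+O(\|P\|^2). \tag{11}
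$$

Choose a point $\bar x$ with $y_a^\top\bar x\neq0$ for every critical $a$ at $P=0$. Let $\rho$ be uniform on a small ball about $\bar x$. Then $\Sigma_0\succ0$, and for small $r$ we have $|y_a^\top x|\ge c$ for all critical $a$ and all $x\in\operatorname{supp}\rho$.

*Step 2: the dominant terms.* Let $T\in[1,\infty]$, with $\mu<0$ if $T=\infty$, and define

$$
I_i(\mu)=\int_0^T\tau^ie^{2\mu\tau}d\tau\qquad(i=0,1).
$$

We first claim that

$$
I_0(\mu)+Te^{2\mu T}\le C(|\mu|+1/T)\,I_1(\mu), \tag{12}
$$

where the term $Te^{2\mu T}$ is omitted for $T=\infty$. In that case the claim follows from $I_0=1/(2|\mu|)$ and $I_1=1/(4\mu^2)$. For finite $T$, substituting $y=2\mu T$ reduces it to

$$
\int_0^1e^{ys}ds+e^y\le C(1+|y|)\int_0^1se^{ys}ds\qquad(y\in\mathbb R).
$$

The ratio of the two sides is continuous and has finite limits as $y\to\pm\infty$, which proves (12).

For a matrix $W$, the spectral decomposition gives

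$$
\Phi_\tau(W):=\int_0^\tau e^{A_P^\top(\tau-t)}We^{A_P^\top t}dt=\sum_a\tau e^{\lambda_a\tau}E_aWE_a+O(e^{\mu\tau}\|W\|).
$$

Insert (3) into (4) and exchange the integrals to obtain

$$
-Y_x=\int_0^T\Phi_\tau\big(Q_Pe^{A_P\tau}xx^\top\big)d\tau+\Phi_T\big(P^\star e^{A_PT}xx^\top\big)-P\int_0^Tzz^\top dt .
$$

The middle term is absent for $T=\infty$. Expanding $e^{A_P\tau}=\sum_be^{\lambda_b\tau}E_b^\top$ gives

$$
-Y_x=\sum_{a,b}\Big(\int_0^T\tau e^{(\lambda_a+\lambda_b)\tau}d\tau\Big)(g_a^\top Q_Pg_b)(y_b^\top x)(y_a^\top x)\,E_a+O\big(I_0(\mu)+Te^{2\mu T}\big).
$$

If $(a,b)$ is not a conjugate critical pair, one integration by parts puts its term in the remainder. If it is the $k$-th conjugate critical pair, the integral equals $I_1(\mu_k)$. The scalar factor is then

$$
b_k=(g_a^\top Q_P\bar g_a)\,|y_a^\top x|^2\in[c,C],
$$

and it is the same for both members of the pair. By (12),

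$$
-Y_x=\sum_kb_kI_1(\mu_k)\,\Pi_k+O\big((r+1/T)\,I_1(\mu)\big). \tag{13}
$$

*Step 3: an invariant cone.* Put $\Xi=-\operatorname{sym}(SZ)$. Assumption 4.3 says that $\langle\Xi,\operatorname{sym}(\Omega\Pi_k)\rangle>0$ for every $k$. By (13), there are $c_1,C_1,T_0>0$ such that, for all small $r$, all $T\ge T_0$ and all $x\in\operatorname{supp}\rho$,

$$
\langle\Xi,-d_x\rangle\ge c_1I_1(\mu),\qquad\|d_x\|\le C_1I_1(\mu). \tag{14}
$$

The same bounds hold for every batch average and for the mean. Also $I_1(\mu)\ge c$, since $\mu\ge-1$ and $T\geq1$. Every update therefore lies in the closed convex cone

$$
\mathcal K=\{D\in\mathbb S^n:\langle\Xi,D\rangle\ge c_2\|D\|\},\qquad c_2=\frac{c_1}{4C_1}.
$$

The factor $4$ leaves room for the perturbation in A.5.

Suppose that $\|P\|\le r$ and $P-P_0\in\mathcal K$. By (11),

$$
\mu\ge\sum_k\omega_k\mu_k\ge-\varepsilon+\tfrac12c_2\|P\|-C\|P_0\|-C\|P\|^2 .
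$$

Set $c_3=c_2/4$ and fix $r$ so small that $Cr\le c_3$. Then fix $\varepsilon=\min\{r,c_3r/8\}$. Let $\mathcal U$ be a ball about $0$ so small that $\|P_0\|\le r/4$, $C\|P_0\|\le\varepsilon$ and $\mu(P_0)\le-\varepsilon/2$ on $\mathcal U$. We conclude that

$$
\mu(P)\ge c_3\big(\|P\|-r/4\big)\qquad\text{whenever }P_0\in\mathcal U,\ \|P\|\le r,\ P-P_0\in\mathcal K. \tag{15}
$$

Finally, if $\lambda_a$ has real part $\mu$, then $y_a^\top z(t)=e^{\lambda_at}y_a^\top x$. Since $Q=I$, this gives

$$
F(P)\ge cI_0(\mu). \tag{16}
$$

*Step 4: blow-up.* Let $T=\infty$. While the flow is stabilizing and lies in the ball $\|P\|\le r$, it satisfies $P(s)-P_0\in\mathcal K$. Then (15) forces $\|P(s)\|<r/4$, so it cannot leave the ball while it is stabilizing.

By (14), $\langle\Xi,P'(s)\rangle\ge c$ and $\|P'(s)\|\le C\langle\Xi,P'(s)\rangle$. As $\langle\Xi,P\rangle$ is bounded on the ball, the maximal solution has finite duration and finite length. Its limit cannot be stabilizing, since the solution would then extend. Hence $\mu\to0$, and $F\to\infty$ by (16). This proves part 1.

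For part 2, put $r_0=r/2$. As long as the iterates are stabilizing and the steps have length at most $r_0$, induction using (15) gives

$$
P_j-P_0\in\mathcal K,\qquad\|P_j\|<r/4 .
$$

Each such step increases $\langle\Xi,P_j\rangle$ by at least $c\alpha_j$, or by at least $c_2r_0$ if it was clipped. Since $\sum_j\alpha_j=\infty$, this cannot continue forever. With clipping, some iterate is therefore not stabilizing.

Without clipping, either some iterate has infinite cost, or there is a first step longer than $r_0$. At that step, (14) gives $r_0<\alpha_jC_1/(4\mu^2)$. Then (16) gives $F(P_j)\ge c/|\mu|\ge c\,\alpha_j^{-1/2}$. ∎

### A.5. Proof of Theorem 4.9

The JFB direction for the perturbed problem is

$$
d_x^{T,\nu}(P)=-\eta\int_0^T\operatorname{sym}(Bhz^\top)\,dt\in\mathbb V,\qquad h=\nabla\psi_\nu(u)+B^\top p,
$$

where $p$ is the gradient of the closed-loop cost-to-go. For $\nu$ in a neighborhood of $0$, the closed-loop field $Az+B\nabla\psi_\nu^*(-B^\top Pz)$ is smooth in all its arguments and globally Lipschitz in $z$. For fixed finite $T$, both $d_x^{T,\nu}(P)$ and the cost are therefore smooth in $(P,x,\nu)$.

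*Part 1.* Use $\mathcal D$ and $P^\circ$ from A.3, with the infinite-horizon quadratic objective $F$ as the Lyapunov function. Write $d_x$ for the infinite-horizon direction. On $\mathcal D$ we have $\|e^{A_Pt}\|\le Ce^{-ct}$ and

$$
\|B^\top X\|+\|P^\star-\Lambda_P\|+\|\nabla F\|\le C\|P-P^\circ\|,
$$

since the three quantities are smooth and vanish at $P^\circ$. By (3), the finite-horizon cost-to-go satisfies

$$
\Lambda_P(t)-\Lambda_P=e^{A_P^\top(T-t)}(P^\star-\Lambda_P)e^{A_P(T-t)}.
$$

Substituting into (4) gives

$$
\|d_x^{T,0}-d_x\|\le C(1+T)e^{-2cT}\|P-P^\circ\|.
$$

At $P^\circ$, the controller is optimal for every $\nu$. Hence $p=P^\star z$ and $h=0$, so $d_x^{T,\nu}(P^\circ)=0$. The mixed derivatives in $(P,\nu)$ are bounded on compact sets, which yields

$$
\|d_x^{T,\nu}-d_x^{T,0}\|\le C_T\,\nu\,\|P-P^\circ\|\qquad\text{on }\mathcal D\times\operatorname{supp}\rho .
$$

Choose $T_0$ large and then $\nu_0(T)$ small. The directions $d_x^{T,\nu}$ satisfy (10), with constants independent of $T$ and $\nu$. Step 3 of A.3 and (9) now give the claim.

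*Part 2.* Fix a finite $T\ge T_0$, with $T_0$ from A.4. For $\nu\le\nu_0(T)$, continuity shows that (14) holds on $\{\|P\|\le r\}\times\operatorname{supp}\rho$ with constants $c_1/2$ and $2C_1$. So the updates still lie in $\mathcal K$. We may also assume that $\frac12F_{T,0}\le F_{T,\nu}\le2F_{T,0}$ on this ball.

The directions are bounded on the ball. We can therefore choose $\bar\alpha(T)$ so that every step from it has length at most $r/2$.

Each such step increases $\langle\Xi,P_j\rangle$ by at least $c\alpha_j$. Hence there is a first $j$ with $\|P_j\|>r/2$. This iterate satisfies $\|P_j\|\le r$ and $P_j-P_0\in\mathcal K$. By (15) and (16),

$$
F_{T,\nu}(P_j)\ge c\int_0^Te^{c_3r\tau/2}\,d\tau\ge c'e^{c_3rT/2}.
$$

Finally, $\mu(P_0)\le-\varepsilon/2$ on $\mathcal U$, so $F_{T,0}(P_0)$, and hence $F_{T,\nu}(P_0)$, is bounded independently of $T$. ∎
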